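# Generalization in Deep Learning without Frozen Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Kaelbling and Bengio bounded the generalization gap of ReLU and max-pooling networks by the Euclidean path norm times the size of the active-path features. Their theorem requires every gate to be frozen before the data used in the bound are seen. We remove this requirement at every depth and width. If the weights between hidden units are nonnegative, their complexity measure remains valid up to logarithms, once it is averaged over both the sample and the distribution. For arbitrary signs, it remains valid if a path can be switched off only by gates that it reaches after an even number of negative hidden weights. No further gate can be added to this rule, and the uncorrected bound can fail after one gradient step. With $m$ samples and a fixed number $H$ of hidden layers, the necessary logarithmic factor is $(\log m)^{\Theta(H)}$.

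## 1 Introduction

A deep ReLU network computes a sum over its input–output paths, and on any one input many of these paths are switched off. Training therefore determines two things: the *weights* of the paths, and the *gates* that decide which paths are used. The effect of the weights on generalization has been studied at length (Neyshabur et al., 2015; Golowich et al., 2018; Gonon et al., 2024). Much less is known about whether a network benefits statistically from using few paths at a time, when the choice of paths is itself learned.

Kawaguchi et al. (2017) proved a bound that counts only active paths. To obtain it, they changed the training procedure: the gates are learned on one part of the data and then frozen, and the bound is evaluated on the other part. They conjectured, informally, that the dependence between gates and data in ordinary training is not very harmful. This paper examines how much of their bound holds when nothing is frozen.

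Section 3 shows that the bound cannot hold unchanged, even for gradient descent with two hidden layers. The obstruction comes from negative weights between hidden units. Section 4 accounts for these weights and proves a bound for all weights simultaneously, and hence for every training algorithm. It also shows that both the correction and a logarithmic loss per layer are necessary.

## 2 Background

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample. We write $\mathbb E$ for expectation over a fresh example and $\mathbb E_S$ for the sample average. A network with weights $w$ has output $z(x)\in\mathbb R^{d_y}$, expected risk $\mathcal R[w]=\mathbb E\,\mathcal L(z(x),y)$ and empirical risk $\mathcal R_S[w]=\mathbb E_S\,\mathcal L(z(x),y)$. For classification, $\mathcal R^{01}$ is the probability of error. The empirical margin loss $\mathcal R_S^{(\rho)}$ is the sample average of $\min\{1,(1-t/\rho)_+\}$, where $t=z_y-\max_{k\ne y}z_k$. The letter $C$ denotes absolute constants, and we adopt the usual measurability conventions for suprema.

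The $k$-th output can be written as
$$z_k(x)=[\bar x\circ\bar\sigma(x,w)]^\top\bar w_k .$$
These vectors are indexed by the paths ending at output $k$. For a given path, $\bar x$ holds its input coordinate, $\bar w_k$ holds the product of its weights, and $\bar\sigma$ indicates whether all its gates are open. Put
$$\|\bar w\|_2^2=\sum_k\|\bar w_k\|_2^2,\qquad N(x)=\max_k\|\bar x\circ\bar\sigma(x,w)\|_2^2 .$$

The *frozen-gate* approach fixes $\bar\sigma$ using a subsample $S_{\alpha m}$, so that the model is linear on the remaining $m_\sigma=(1-\alpha)m$ examples. Suppose that $\mathbb EN\le C_\sigma^2$ and $\max_k\|\bar w_k\|_2\le C_w$. Kawaguchi et al. (2017, Section 5.4) proved that, with probability at least $1-\delta$,
$$\mathcal R^{01}\le\mathcal R^{(\rho)}_{S\setminus S_{\alpha m}}+\frac{2d_y^2(1-\alpha)^{-1/2}C_\sigma C_w}{\rho\sqrt{m_\sigma}}+\sqrt{\frac{\ln(1/\delta)}{2m_\sigma}}.\tag{1}$$
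For linear models with bounded features, Lei et al. (2019) reduced such class dependence to $\sqrt{d_y}$ up to logarithms. Fixed gates were also studied by Fiat et al. (2019).

The *path-norm* approach allows trained gates but charges for inactive paths. For bounded inputs and $H$ hidden layers, it gives bounds of order $\|\bar w\|_1\sqrt{H/m}$, up to logarithms of the input, output and pooling dimensions (Barron and Klusowski, 2019; Gonon et al., 2024).

The *sparse-activation* approach is the closest to ours. Consider one hidden layer of $s$ norm-bounded units, of which at most $k$ are active on every input. Improving on Awasthi et al. (2024), Li et al. (2026) obtained the rate $\sqrt{sk/m}\,\log^{3/2}m$. We use two of their ideas: shifting an approximation downward so that inactive units stay inactive, and summing normalized unit complexities by Cauchy–Schwarz. For deep networks, Muthukumar and Sulam (2023) exploit inactive units that remain inactive under perturbations of the weights. We assume no such stability.

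## 3 Rethinking frozen gates

The comparison above raises the following question.

**Problem.** Does $\|\bar w\|_2\sqrt{N/m}$ control the generalization gap when the gates are learned from $S$? If not, which gates can still be taken into account?

The first question has a negative answer. Complete proofs of all numbered results are in the appendix.

**Proposition 1.** *For each $m$ there are a ReLU network with two hidden layers, a distribution, a data-independent initialization and a step size with the following property. With probability tending to one as $m\to\infty$, one full-batch gradient step on the squared loss yields*
$$\|\bar w\|_2^2\le2,\qquad N(x)\le1\ \text{ on the support},\qquad \mathcal R[w]-\mathcal R_S[w]\ge\tfrac14 .$$
*All labels and predictions lie in $[0,2]$.*

In this example, the first layer memorizes some training points and uses negative weights to close the next gate on them. Every path through a memorizing unit is inactive on every input, so $N$ does not detect the memorization. The conjecture of Kawaguchi et al. therefore cannot hold for all distributions and initializations.

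## 4 Direct analyses of networks with trained gates

### 4.1 Model description via signed paths

Fix a finite directed acyclic architecture. Each hidden unit $v$ has one or more *branches* $b$, and computes
$$z_b(x)=\langle w_b,x_{F_b}\rangle+\sum_{u\to b}w_{bu}h_u(x),\qquad h_v(x)=\max\Big\{0,\ \max_{b\in v}z_b(x)\Big\}.$$
Here $u$ ranges over the hidden parents of $b$, and $F_b$ is the possibly empty set of input coordinates that $b$ reads directly. A single branch gives a ReLU. Several branches give max pooling combined with a ReLU, in either order. Each output $k$ is a branch with no nonlinearity.

When $h_v>0$, a fixed tie-breaking rule selects a maximizing branch $b^*$, whose gate is *open*. All other gates are closed. Skip connections and shared weights are allowed, and biases are represented by a constant input coordinate.

The *height* of a hidden unit is the largest number of hidden units on a directed path ending at it. Let $H$ be the largest height, and let $M$ be the number of distinct sets $F_b$. Thus $M\le3$ for fully connected layered networks of any width.

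Fix in advance a function $\nu(x)\ge0$, such as $1$ or $\|x\|_2^2$. Given numbers $\tau_v\ge0$, let $s_b=\|x_{F_b}\|_2^2$ and define the following functions of $x$ recursively:
$$P_b=\sum_{u:\,w_{bu}\ge0}p_u+\sum_{u:\,w_{bu}<0}q_u,\qquad Q_b=\sum_{u:\,w_{bu}\ge0}q_u+\sum_{u:\,w_{bu}<0}p_u,$$
$$p_v=\mathbf 1\{h_v>0\}\,(s_{b^*}+P_{b^*}+\tau_v\nu),\qquad q_v=\max_{b\in v}\,(Q_b-\tau_v\nu)_+ .\tag{2}$$
Our replacement for $N$ is
$$c(x)=\max_k\,(s_k+P_k+Q_k),$$
which takes one forward pass to compute. Informally, $p_v$ is the cost of certifying that $h_v(x)$ is large, and $q_v$ is the cost of certifying that it is small. An inactive unit needs no certificate of the first kind, and a negative weight exchanges the two kinds.

Call a gate on a path *even* if the path has crossed an even number of negative hidden-to-hidden weights on reaching it, and *odd* otherwise. The first gate is always even. Define $\widehat N$ in the same way as $N$, except that only the even gates of a path are required to be open.

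**Proposition 2.**

1. *If all hidden-to-hidden weights are nonnegative and $\tau=0$, then $c=N$.*
2. *For arbitrary weights and $\tau=0$, we have $c\le\widehat N$.*
3. *For arbitrary weights, let $N_b$ be the sum of $\bar x_j^2$ over the paths that reach $b$ with all earlier gates open. Suppose that there are numbers $t_v,\lambda\ge0$ such that, on the support, every branch $b\in v$ satisfies $N_b\le t_v\nu$, and also $t_v\nu\le\lambda N_b$ when it is open. Then $c\le(1+\lambda)^HN$ on the support for a suitable $\tau$.*

Case 1 places no restriction on input or output weights. It includes all networks with one hidden layer, input convex networks of any depth (Amos et al., 2017), and their differences. Case 3 says that signs are also harmless when activity is comparable across inputs.

### 4.2 Probabilistic bound for every training algorithm

**Theorem 3.** *Let $\mathcal L$ take values in $[0,1]$ and be $\kappa$-Lipschitz in $z$ for the norm $\|\cdot\|_\infty$. For a sufficiently large absolute constant $C$, set*
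$$\Lambda=\big(C\ln^{5/2}(2m)\big)^{H+1}\sqrt{\ln(2Md_y)} .$$
*For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $w$ and $\tau$ with $\mathbb Ec<\infty$ satisfy*
$$\mathcal R[w]\le\mathcal R_S[w]+\Lambda\kappa\,\|\bar w\|_2\sqrt{\frac{\mathbb Ec+\mathbb E_Sc}{m}}+\frac{4+\sqrt{2\ln(1/\delta)}}{\sqrt m}.$$

*Proof idea.* We alternate between two descriptions of complexity. The first is a Rademacher average in which an example is charged $p_v$ or $q_v$ according to its random sign. It passes through weighted sums of any width. The second is a cover whose permitted errors from below and from above are different and vary across examples. It passes through ReLU and pooling. The main step is a one-sided chaining inequality (Lemma 9), which recovers the first description from the second without mixing the two charges. $\square$

No norm bound is fixed beforehand, and the inputs need not be bounded. The term $\mathbb Ec$ involves no labels.

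Neither average of $c$ can be omitted. To see this, let $x$ be uniform on the standard basis of $\mathbb R^U$ with $U$ large, and let $z=\sum_{j\in A}(x_j)_+$. If $A$ is the set of sampled indices, then $\|\bar w\|_2^2\,\mathbb Ec\le m^2/U$. If $A$ is its complement, then $\mathbb E_Sc=0$. In both cases $|\mathbb Ez-\mathbb E_Sz|\ge1-m/U$.

### 4.3 Probabilistic bound for multi-class 0–1 loss

The margin loss is $2/\rho$-Lipschitz for $\|\cdot\|_\infty$ and dominates the 0–1 loss. Theorem 3 and Proposition 2 therefore give the following counterpart of (1).

**Corollary 4.** *Fix $\rho>0$. With probability at least $1-\delta$, every $w$ satisfies*
$$\mathcal R^{01}[w]\le\mathcal R_S^{(\rho)}[w]+\frac{2\Lambda\sqrt{d_y}\,\widehat C_\sigma C_w}{\rho\sqrt m}+\frac{4+\sqrt{2\ln(1/\delta)}}{\sqrt m},$$
*where $C_w=\max_k\|\bar w_k\|_2$ and $\widehat C_\sigma^2=\mathbb E\widehat N+\mathbb E_S\widehat N$. If the hidden-to-hidden weights are nonnegative, then $\widehat N=N$.*

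All $m$ examples may now be used both to learn the gates and to evaluate the bound.

For comparison with the path-norm approach, consider one output, inputs in $[-1,1]^{d_x}$, and $K$ paths of equal absolute weight. If $\widehat N$ counts $k$ paths on average, then $\|\bar w\|_2\widehat C_\sigma\le\|\bar w\|_1\sqrt{2k/K}$. With nonnegative hidden weights and a fraction $\theta$ of each fully connected layer active, the gain is of order $\theta^{H/2}$, at the price of the factor $\Lambda$.

### 4.4 Tightness of the bound

The set of even gates cannot be enlarged, for any pattern of signs.

**Theorem 5.** *Fix $H\ge2$, a pattern $\varepsilon\in\{\pm1\}^{H-1}$ of hidden-to-hidden signs, and a position $l$ whose gate is odd under $\varepsilon$. Define $\widetilde N$ like $\widehat N$, except that paths with pattern $\varepsilon$ must also have their $l$-th gate open. For every $m$ there are a ReLU architecture of height $H$, with $d_y=2$ and $M\le3$, and a distribution, such that every sample admits weights with*
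$$\mathcal R_S^{(1/2)}=0,\qquad\mathcal R^{01}\ge\tfrac12,\qquad\|\bar w\|_2^2\le H+1,\qquad\widetilde N\le H\ \text{ on the support}.$$

Unlike (1), Theorem 3 has a factor that grows exponentially with depth. This is a real cost of learning the gates, even when no hidden weight is negative.

**Theorem 6.** *Let $H\ge1$ and $\log_2m\ge64H$. There are a ReLU architecture of height $H$, with $d_y=2$ and $M\le(2m)^{5H}$, and a distribution, such that every sample admits weights that are nonnegative between hidden units and satisfy*
$$\mathcal R_S^{(1/2)}=0,\qquad\mathcal R^{01}\ge\tfrac12,\qquad\|\bar w\|_2^2\,N(x)\le4m\Big(\frac{128H}{\log_2m}\Big)^{H}\ \text{ on the support}.$$

For these architectures, any factor replacing $\Lambda$ in Theorem 3 must be at least
$$C^{-1}\Big(\frac{\log_2m}{128H}\Big)^{H/2},$$
whereas $\sqrt{\ln M}$ is only $O(\sqrt{H\ln m})$. For fixed $H$, the best exponent of $\log m$ is thus $\Theta(H)$. Taking $H=\lfloor(\log_2m)/512\rfloor$ forces a factor of at least $2^H/C$, which excludes every factor polynomial in $H$, $\log m$ and $\log M$.

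## 5 Discussions and open problems

Freezing the gates does two separate things in (1). It prevents a network from hiding information behind negative weights, and it saves a power of $\log m$ in each layer. Theorem 3 shows that accounting for these two effects suffices.

The result has limits. Its constants are not intended for numerical use, and for densely active networks the $\ell_1$ path-norm bounds can be smaller. It covers truncated but not unbounded squared loss, and it treats pooling only in combination with a ReLU. Our upper and lower exponents also differ.

**Open Problem 1.** Determine the optimal power of $\log m$ per hidden layer in Theorem 3. It lies between $1/2$ and $5/2$.

Proposition 1 uses a specially chosen initialization, which leaves room for a positive result about typical training.

**Open Problem 2.** Find conditions under which gradient descent from a standard random initialization keeps $c$ comparable to $N$.

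## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.
- N. Alon, S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- B. Amos, L. Xu and J. Z. Kolter (2017). Input convex neural networks. *ICML*.
- A. Asadi, E. Abbe and S. Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- P. Awasthi, N. Dikkala, P. Kamath and R. Meka (2024). Learning neural networks with sparse activations. *COLT*.
- A. Barron and J. Klusowski (2019). Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
- B. Bloom (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*.
- J. L. Carter and M. Wegman (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*.
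- J. Fiat, E. Malach and S. Shalev-Shwartz (2019). Decoupling gating from linearity. arXiv:1906.05032.
- N. Golowich, A. Rakhlin and O. Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval (2024). A path-norm toolkit for modern networks: consequences, promises and challenges. *ICLR*.
- K. Kawaguchi, L. P. Kaelbling and Y. Bengio (2017). Generalization in deep learning. arXiv:1710.05468.
- Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*.
- X. Li, Z. Sha, J. Jiang, J. Gao and A. Han (2026). Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130.
- R. Muthukumar and J. Sulam (2023). Sparsity-aware generalization theory for deep neural networks. *COLT*.
- B. Neyshabur, R. Tomioka and N. Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
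- N. Srebro, K. Sridharan and A. Tewari (2010). Smoothness, low noise and fast rates. *NIPS*.

## A Appendix: Proofs

The proof of Theorem 3 rests on three lemmas. Fix $n$ and put $\ell=\ln(en)$. Operations and inequalities on vectors are coordinatewise, and $h^\circ$ denotes $h$ clipped to $[-1,1]$.

A *triple* is $(h,\alpha,\beta)\in(\mathbb R^n)^3$ with $\alpha,\beta\ge0$ and $-\beta\le h\le\alpha$. A *cone* is a nonempty set of triples closed under multiplication by nonnegative scalars.

Let $I\subseteq\{1,\dots,n\}$ and $\xi\in\{\pm1\}^I$. For $i\in I$, set $\gamma_i=\alpha_i$ if $\xi_i=1$, and $\gamma_i=\beta_i$ otherwise. Thus $\xi_ih_i\le\gamma_i$. For a cone $\mathcal T$, define
$$X_{\mathcal T}(\xi)=\sup\{\langle\xi,h\rangle:(h,\alpha,\beta)\in\mathcal T,\ \|\gamma\|_2\le1\},\qquad\Gamma(\mathcal T)=\max_I\mathbb E_\xi X_{\mathcal T}(\xi),$$
where sums run over $I$ and $\xi$ is uniform. Then $0\le X_{\mathcal T}\le\sqrt n$, and every triple in $\mathcal T$ satisfies $\langle\xi,h\rangle\le X_{\mathcal T}(\xi)\|\gamma\|_2$.

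An *$(\epsilon,\zeta)$-cover* of $\mathcal T$ is a subset of $[-1,1]^n$ that contains, for each triple in $\mathcal T$, a vector $g$ with
$$h^\circ-\epsilon\alpha-\zeta\le g\le h^\circ+\epsilon\beta+\zeta .$$

A class of partial $\pm1$-valued functions *shatters* a set if it realizes every sign pattern on that set. The next lemma and its proof are due to Alon et al. (2021).

**Lemma 7.** *Suppose that a class of partial functions on $U$ points shatters no set of size greater than $d$. Then there is a list of at most $(U+1)^{d\log_2(U+1)}$ total functions that contains an extension of each member.*

*Proof.* Let $\mathrm{sh}(\mathcal H)$ count the sets shattered by $\mathcal H$. Let $\mathcal H_{a,\pm}$ consist of the members equal to $\pm1$ at $a$. Then
$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_{a,+})+\mathrm{sh}(\mathcal H_{a,-}),$$
because neither subclass shatters a set containing $a$, and a set shattered by both remains shattered by $\mathcal H$ after adding $a$.

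To extend a member $f$, start with the whole class and scan the points in order. At each point, guess the sign whose subclass has the larger count, taking $+$ in a tie. If $f$ has the opposite sign there, correct the guess and pass to the corresponding subclass. Otherwise keep the guess and the current class.

Each correction at least halves the count, which starts at no more than $(U+1)^d$ and stays positive. There are therefore at most $d\log_2(U+1)$ corrections, and their positions determine the extension. $\square$

Passing from Rademacher averages to covers through shattering is a known technique (Srebro et al., 2010), as is the use of partial functions to construct covers (Aiyer et al., 2026). We need a version in which the tolerances depend on the function being covered.

**Lemma 8.** *For each $\epsilon>0$, a cone $\mathcal T$ has an $(\epsilon,1/n)$-cover of log-cardinality at most $C\,\Gamma(\mathcal T)^2\ell^3\epsilon^{-2}$.*

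*Proof.* Let $\eta$ range over $1,\frac12,\frac14,\dots,\eta_0$, where $\frac1{4n}<\eta_0\le\frac1{2n}$. For each $\eta$, associate with every triple a partial function on the pairs $(i,\theta)$ with $\theta\in\eta\mathbb Z\cap[-1,1]$. Its value is
$$+1\ \text{ if }\ h_i-\theta\ge\eta+\epsilon^2\alpha_i^2/\eta,\qquad-1\ \text{ if }\ \theta-h_i\ge\eta+\epsilon^2\beta_i^2/\eta .$$
The domain has at most $9n^2$ points.

Suppose that $d\ge1$ pairs $(i,\theta_i)$ are shattered. Their indices are distinct, since at a single index a value $-1$ cannot occur below a value $+1$. For each sign pattern $\xi$ on these indices, summing the defining inequalities gives a triple with
$$X_{\mathcal T}(\xi)\|\gamma\|_2\ge\langle\xi,h\rangle\ge\langle\xi,\theta\rangle+\eta d+\epsilon^2\|\gamma\|_2^2/\eta .$$
At least half the patterns have $\langle\xi,\theta\rangle\ge0$. For these, $\|\gamma\|_2>0$, and the arithmetic–geometric mean inequality gives $X_{\mathcal T}(\xi)\ge2\epsilon\sqrt d$. Hence $d\le\Gamma(\mathcal T)^2/\epsilon^2$.

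Apply Lemma 7 for each of the $O(\ell)$ values of $\eta$. Group the triples into cells according to their full list of extensions. There are at most $\exp(C\Gamma(\mathcal T)^2\ell^3\epsilon^{-2})$ cells.

Take $(h,\alpha,\beta)$ and $(h',\alpha',\beta')$ in one cell, fix $i$, and put $t=\epsilon(\alpha_i+\beta_i')$. For every listed $\eta$,
$$h_i^\circ-h_i'^{\,\circ}\le3\eta+t^2/\eta .$$
Indeed, otherwise the interval from $h_i'^{\,\circ}+\eta+\epsilon^2\beta_i'^2/\eta$ to $h_i^\circ-\eta-\epsilon^2\alpha_i^2/\eta$ lies in $[-1,1]$ and is longer than $\eta$, so it contains a grid point. Also, $h_i^\circ>h_i'^{\,\circ}$ implies $h_i\ge h_i^\circ$ and $h_i'\le h_i'^{\,\circ}$. The two partial functions then disagree at that grid point, although they have a common extension.

If $t\le1$, take the smallest listed $\eta\ge t$. It satisfies $\eta\le2t+\eta_0$, so
$$h_i^\circ-h_i'^{\,\circ}\le7\epsilon(\alpha_i+\beta_i')+2/n .$$
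This inequality is trivial when $t>1$. Consequently, the vectors
$$g_i=\max\Big\{-1,\ \sup_{\text{cell}}\,(h_i^\circ-7\epsilon\alpha_i-1/n)\Big\},$$
one for each cell, form a $(7\epsilon,1/n)$-cover. Replace $\epsilon$ by $\epsilon/7$. $\square$

For the converse, ordinary chaining would charge each example both $\alpha_i$ and $\beta_i$. We avoid this by decomposing the signs into pieces that keep their original direction. Measuring the information in successive approximations is an idea of Asadi et al. (2018).

**Lemma 9** (One-sided chaining). *Let $K\ge1$. Suppose that, for every $\epsilon\in(0,1]$, a cone $\mathcal T$ has an $(\epsilon,3/n)$-cover of log-cardinality at most $K\epsilon^{-2}$. Then $\Gamma(\mathcal T)\le C\ell\sqrt K$.*

*Proof.* Fix $I$. All expectations in this proof are over $\xi$. For each $\xi$, select a triple with $\|\gamma\|_2\le1$ and $\langle\xi,h\rangle\ge X_{\mathcal T}(\xi)-1$. Since $\xi_ih_i\le1$, we have $\langle\xi,h\rangle\le\langle\xi,h^\circ\rangle$.

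Put $J=\lceil\log_4n\rceil$ and $g^0=0$. For $1\le j\le J$, select an approximation $g^j$ of the triple from the cover with $\epsilon=2^{-j}$. Then, for $0\le j\le J$,
$$\xi_i(h_i^\circ-g_i^j)\le2^{-j}\gamma_i+3/n .\tag{3}$$
Let $Z_j=(g^0,\dots,g^j)$ for $j\le J$, let $Z_{J+1}=\xi$, and set $\mu^j=\mathbb E[\xi\mid Z_j]$. Each $Z_j$ is a function of the next.

If an event $A$ has probability $\pi>0$ and $\mu=\mathbb E[\xi\mid A]$, then Jensen's inequality gives
$$\|\mu\|_2^2\le\ln\mathbb E\big[e^{\langle\mu,\xi\rangle}\mid A\big]\le\ln(1/\pi)+\|\mu\|_2^2/2 .$$
Thus $\mathbb E\|\mu^j\|_2^2$ is at most twice the entropy of $Z_j$. For $j\le J$, that entropy is at most $\frac43K4^j$. Since also $\|\mu^{J+1}\|_2^2\le4^J$, we obtain
$$\mathbb E\|\mu^j\|_2\le2^{j+1}\sqrt K\qquad(0\le j\le J+1).\tag{4}$$

Define, coordinatewise, $\Pi^{-1}=1$ and
$$\Pi^j=\Pi^{j-1}\frac{1-|\mu^j|}{1+|\mu^j|},\qquad u^j=\Pi^{j-1}\frac{1-\xi\mu^j}{1+|\mu^j|}.$$
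Then $u^0=1$, $u^{J+1}=0$ and $\Pi^j\le u^j\le\Pi^{j-1}$. Moreover, $\mathbb E[\xi_iu_i^j\mid Z_j]=0$, because $\xi_i(1-\xi_i\mu_i^j)=\xi_i-\mu_i^j$. The differences $\omega^j=u^j-u^{j+1}$ therefore satisfy
$$\sum_{j=0}^J\omega^j=1,\qquad\mathbb E[\xi_i\omega_i^j\mid Z_j]=0,\qquad0\le\omega^j\le\Pi^{j-1}-\Pi^{j+1}\le2|\mu^j|+2|\mu^{j+1}| .$$
As $g^j$ is determined by $Z_j$, these properties together with (3) and (4) give
$$\mathbb E\langle\xi,h^\circ\rangle=\sum_{j=0}^J\mathbb E\sum_{i\in I}\omega_i^j\,\xi_i(h_i^\circ-g_i^j)\le\sum_{j=0}^J2^{-j}\,\mathbb E\|\omega^j\|_2+3\le12(J+1)\sqrt K+3 .\qquad\square$$

### A1 Proof of Theorem 3

We may assume $\kappa>0$. In Steps 1–3, fix $n=2m$ labelled examples and identify functions with their vectors of values. Define the partial path norms
$$r_b^2=\|w_b\|_2^2+\sum_{u\to b}w_{bu}^2r_u^2,\qquad r_v^2=\sum_{b\in v}r_b^2 ,$$
so that $r_k=\|\bar w_k\|_2$ at each output.

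Let $w$, $\tau$ and $t\ge0$ range freely. Let $\mathcal U_l$ consist of the zero triple and all
$$t\,\big(h_v,\ r_v\sqrt{p_v},\ r_v\sqrt{q_v}\big)$$
with $v$ of height at most $l$. Let $\mathcal Z_l$ consist of the zero triple and all
$$t\,\big(z_b,\ r_b\sqrt{s_b+P_b},\ r_b\sqrt{s_b+Q_b}\big)$$
for branches whose parents have height at most $l$.

These are triples, by induction along the graph. For a branch, both required inequalities follow from those for its parents by Cauchy–Schwarz. For a unit, $h_v\ge0$, and either $h_v=0$ or $h_v=z_{b^*}\le r_v\sqrt{p_v}$.

Put $\Gamma_*=3\sqrt{\ln(2Md_y)}$ and $\Gamma_l=\max\{\Gamma_*,\Gamma(\mathcal Z_l)\}$.

**Step 1: weighted sums.** Fix $I$. With the convention $0/0=0$, let
$$X_0(\xi)=\max_F\frac{\big\|\sum_{i\in I}\xi_i(x_i)_F\big\|_2}{\big(\sum_{i\in I}\|(x_i)_F\|_2^2\big)^{1/2}},$$
where $F$ ranges over the $M$ input sets. Each ratio has mean at most one. By bounded differences, it is sub-Gaussian about its mean with variance proxy one. Hence $\mathbb E_\xi X_0\le1+\sqrt{2\ln M}\le\Gamma_*$.

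Let $X=\max\{X_0(\xi),X_{\mathcal U_l}(\xi),X_{\mathcal U_l}(-\xi)\}$. For a parent $u$ of $b$, put
$$A_u^2=\sum_{\xi_i=1}p_u(x_i)+\sum_{\xi_i=-1}q_u(x_i),$$
with $p_u$ and $q_u$ exchanged if $w_{bu}<0$. Then
$$\begin{aligned}\langle\xi,z_b\rangle&\le X\Big(\|w_b\|_2\Big(\sum_{i\in I}s_b(x_i)\Big)^{1/2}+\sum_u|w_{bu}|\,r_uA_u\Big)\\&\le Xr_b\Big(\sum_{\xi_i=1}(s_b+P_b)(x_i)+\sum_{\xi_i=-1}(s_b+Q_b)(x_i)\Big)^{1/2}.\end{aligned}$$
Thus $X_{\mathcal Z_l}\le X$, and
$$\Gamma_l\le\Gamma_*+2\,\Gamma(\mathcal U_l).\tag{5}$$
In particular, $\Gamma_0=\Gamma_*$.

**Step 2: gates.** For each integer $j\ge1$, Lemma 8 provides a $(j^{-1/2},1/n)$-cover $\mathcal G_j$ of $\mathcal Z_l$ with $\ln|\mathcal G_j|\le C\Gamma_l^2\ell^3j$. Fix $\epsilon\in(0,1]$ and a member of $\mathcal U_{l+1}$, with unit $v$ and multiplier $t$. Put $\lambda=\epsilon tr_v$.

Call a branch *large* if $r_b>\epsilon r_v$, and give it the budget $j_b=\lceil r_b^2/(\epsilon r_v)^2\rceil$. The budgets sum to at most $2\epsilon^{-2}$. For each large branch, choose $g_b\in\mathcal G_{j_b}$ with
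$$(tz_b)^\circ-\lambda\sqrt{s_b+P_b}-\tfrac1n\le g_b\le(tz_b)^\circ+\lambda\sqrt{s_b+Q_b}+\tfrac1n .$$
For a nonnegative vector $y$, write $\pi(y)=\min\{1,\lceil ny\rceil/n\}$. Define
$$g=\max\Big\{0,\ \max_{b\text{ large}}\Big[g_b-\pi(\lambda\sqrt{s_b})-\pi(\lambda\sqrt{\tau_v\nu})\Big]\Big\},$$
with $g=0$ if no branch is large. We bound $g$ at each coordinate.

*From above.* If either shift equals one, the bracket is nonpositive. Otherwise both shifts were rounded upward. Since $s_b+Q_b\le s_b+\tau_v\nu+q_v$ and $z_b\le h_v$, it follows that
$$g\le(th_v)^\circ+\lambda\sqrt{q_v}+1/n .$$

*From below.* We claim that
$$g\ge(th_v)^\circ-3\lambda\sqrt{p_v}-3/n .$$
This is clear if $h_v=0$. If $b^*$ is not large, it follows from $th_v\le\lambda\sqrt{p_v}$ and $g\ge0$. If $b^*$ is large, use its bracket and note that each of $s_{b^*}+P_{b^*}$, $s_{b^*}$ and $\tau_v\nu$ is at most $p_v$.

The vectors $g$ thus form a $(3\epsilon,3/n)$-cover of $\mathcal U_{l+1}$. To count them, observe that for fixed $y\ge0$ the map $a\mapsto\pi(ay)$ is coordinatewise nondecreasing on $[0,\infty)$, and so takes at most $n^2+1$ values. A bracket with budget $j$ therefore has at most
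$$|\mathcal G_j|\,M(n^2+1)^2\le\exp(C\Gamma_l^2\ell^3j)$$
possible values. There are at most $2^{2\epsilon^{-2}}$ sequences of positive integer budgets with sum at most $2\epsilon^{-2}$. Hence the cover has log-cardinality at most $C\Gamma_l^2\ell^3\epsilon^{-2}$.

Lemma 9 now gives $\Gamma(\mathcal U_{l+1})\le C\ell^{5/2}\Gamma_l$. Together with (5), this yields
$$\Gamma_H\le(C\ell^{5/2})^H\,\Gamma_* .\tag{6}$$

**Step 3: the loss.** For $B>0$, let $\mathcal W_B$ be the set of pairs $(w,\tau)$ with $\|\bar w\|_2^2\sum_{i\le n}c(x_i)\le B^2$. On this set,
$$|z_k(x_i)|\le r_k\sqrt{c(x_i)}\le B,$$
so clipping does not change $z_k/B$.

Allocate budgets as in Step 2 to the outputs with $r_k>\epsilon\|\bar w\|_2$, and approximate their vectors $z_k/B$ using the covers of $\mathcal Z_H$. Approximate the other outputs by zero. An output with budget $j$ has at most $d_y|\mathcal G_j|$ descriptions, including its index. We obtain at most $\exp(C\Gamma_H^2\ell^3\epsilon^{-2})$ arrays $\tilde z$, one of which satisfies
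$$\|z(x_i)-\tilde z_i\|_\infty\le\epsilon\|\bar w\|_2\sqrt{c(x_i)}+B/n\qquad\text{for all }i .$$
The loss vectors $L=(\mathcal L(z(x_i),y_i))_{i\le n}$ thus have a Euclidean net of that size and of radius $\kappa B(\epsilon+n^{-1/2})$. They all lie within $\kappa B$ of $(\mathcal L(0,y_i))_{i\le n}$.

We use Dudley's chaining bound in its standard finite form (see, for example, Li et al., 2026, Section 2). Suppose that $V\subset\mathbb R^m$ lies in a ball of radius $D$ and has $D2^{-j}$-nets of log-cardinality at most $E_j$, with $E_j$ nondecreasing. Then
$$\mathbb E_\xi\sup_{v\in V}\langle\xi,v\rangle\le\sqrt m\,D2^{-J}+6\sum_{j=1}^JD2^{-j}\sqrt{E_j}.$$
Apply this to the vectors $(L_{m+i}-L_i)_{i\le m}$, which depend on $L$ in a $\sqrt2$-Lipschitz way. Take $D=3\kappa B$, $J=\lfloor\log_4n\rfloor$ and $\epsilon=2^{-j}$. By (6),
$$\mathbb E_\xi\sup_{\mathcal W_B}\sum_{i=1}^m\xi_i(L_{m+i}-L_i)\le\kappa B\Lambda_0,\qquad\Lambda_0=(C\ell^{5/2})^{H+1}\Gamma_* .\tag{7}$$

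**Step 4: symmetrization.** Write $\Delta=\|\bar w\|_2(\mathbb Ec+\mathbb E_Sc)^{1/2}$ and $a_j=\sqrt{2\ln(2^{j+1}/\delta)}$. For $j\ge1$, let $\mathcal E_j$ be the event that some $(w,\tau)$ satisfies
$$2\kappa\Lambda_0\Delta\le j\qquad\text{and}\qquad\mathcal R[w]-\mathcal R_S[w]>(1+j+a_j)/\sqrt m .$$
Given $S\in\mathcal E_j$, fix such a pair and draw an independent sample $S'$ of size $m$. Markov's inequality gives $\mathbb E_{S'}c\le4\,\mathbb Ec$ with probability at least $3/4$. Chebyshev's inequality gives $\mathcal R_{S'}\ge\mathcal R-1/\sqrt m$ with probability at least $3/4$.

When both hold, the pair lies in $\mathcal W_B$ for the double sample, with $B=j\sqrt m/(\kappa\Lambda_0)$. Hence
$$\Pr(\mathcal E_j)\le2\Pr\Big(\sup_{\mathcal W_B}(\mathcal R_{S'}-\mathcal R_S)>\frac{j+a_j}{\sqrt m}\Big).$$
Exchanging the $i$-th examples of $S$ and $S'$ does not change $\mathcal W_B$. The supremum therefore has the same distribution as
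$$\sup_{\mathcal W_B}\frac1m\sum_{i=1}^m\xi_i(L_{m+i}-L_i).$$
Conditionally on the double sample, this variable has mean at most $j/\sqrt m$ by (7). It changes by at most $2/m$ when one sign changes. McDiarmid's inequality gives $\Pr(\mathcal E_j)\le2e^{-a_j^2/2}=2^{-j}\delta$.

With probability at least $1-\delta$, no $\mathcal E_j$ occurs. For any $(w,\tau)$, take $j=\lfloor2\kappa\Lambda_0\Delta\rfloor+1$. Since $1+j+\sqrt{2(j+1)\ln2}\le4j$,
$$\sqrt m\,\big(\mathcal R[w]-\mathcal R_S[w]\big)\le8\kappa\Lambda_0\Delta+4+\sqrt{2\ln(1/\delta)} .$$
Enlarging $C$ completes the proof. $\square$

### A2 Proof of Proposition 1

Let $x=(1,x')$ with $x'=(m^{-1/2},e_j)$, where $j$ is uniform on $\{1,\dots,m^3\}$. Independently, let $y=2$ with probability $2/3$, and $y=0$ otherwise. With probability tending to one, the sampled indices are distinct and $\bar y=\frac1m\sum_i(y_i-1)$ lies in $(0.25,0.4)$. Fix such a sample.

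With $R=5m$, take
$$z(x)=b_2\Big(b_1-\sum_{r=1}^Ra_r\langle u_r,x'\rangle_+\Big)_+ .$$
Initialize $b_1=b_2=1$, $a_r=a$ and $u_r=(a^{-2},0)$, and use step size $m/(Ra^2)$. Let $a\to\infty$ with $m$ fixed. Initially all gates are open and $z\to1$. After one step on $\frac1m\sum_i(z(x_i)-y_i)^2$, we have
$$b_1,\ b_2,\ a_r/a\to1,\qquad a\,u_r\to-\frac2R\sum_i(y_i-1)x_i' .$$
Hence $Ra\langle u_r,x'\rangle$ tends to $-2(\bar y+y_i-1)$ at $x_i$, and to $-2\bar y$ at unsampled inputs.

At training points with $y_i=0$, this limit exceeds one, so the top gate is closed and $z=0$. At all other inputs the limit is negative, so the first-layer gates are closed and $z\to1$. Only the path through $b_1$ is ever active, which gives $N\le1$. Also,
$$\|\bar w\|_2^2\to1+\frac{4m(1+\bar y^2)}{R}<2 .$$

The training loss tends to $(1+\bar y)/2<0.7$. The predictions $1$ and $0$ have expected losses $1$ and $8/3$, so the limiting expected risk is at least one. There are finitely many possible samples, so a single large $a$ works for all those considered. $\square$

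### A3 Proof of Proposition 2

Let $N_v=\mathbf 1\{h_v>0\}N_{b^*}$, so that $N_b=s_b+\sum_{u\to b}N_u$ and $N=\max_kN_k$. Note that $P_b+Q_b=\sum_{u\to b}(p_u+q_u)$, whatever the signs.

For part 1, induction in (2) gives $q_v=0$ and $p_v=N_v$.

For part 2, sum $\bar x_j^2$ over the paths ending at $v$ whose even gates are all open. Split this sum into $\hat p_v$ and $\hat q_v$, according to whether the gate at $v$ is even or odd. These quantities obey (2) with $\tau=0$, except that the maximum over branches in $q_v$ becomes a sum. Thus $p_v\le\hat p_v$ and $q_v\le\hat q_v$, and so $c\le\widehat N$.

For part 3, set $\tau_v=(1+\lambda)^{l-1}t_v$ for $v$ of height $l$. We show by induction that $q_v=0$ and $p_v\le(1+\lambda)^lN_v$. The induction hypothesis gives
$$s_b+P_b+Q_b\le(1+\lambda)^{l-1}N_b\le\tau_v\nu ,$$
so $q_v=0$. When $h_v>0$, it also gives $p_v\le(1+\lambda)^{l-1}(N_v+t_v\nu)\le(1+\lambda)^lN_v$. Summing at the outputs proves the claim. $\square$

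### A4 Proof of Theorem 5

Let $x=(1,e_j)$ with $j$ uniform on $\{1,\dots,2m\}$, and let the label always be class 1. For a set $A$ of indices, use $2m$ identical first-layer units $\langle\mathbf 1_A,e_j\rangle_+$, and write $h_1$ for their average. Define $h_{i+1}=(h_i)_+$ if $\varepsilon_i=1$, and $h_{i+1}=(1-h_i)_+$ otherwise. Then $h_i$ is the indicator of $A$ when the $i$-th gate is even, and the indicator of its complement when that gate is odd.

Set $z_1=h_H$ and $z_2=1/2$. Choose $A$ so that $h_H$ is the indicator of the sampled indices. The two claims about the risks follow.

Every path starting in the block $e_j$ has pattern $\varepsilon$, and its first and $l$-th gates are never open together. These paths contribute nothing to $\widetilde N$, and they contribute $2m|A|/(2m)^2\le1$ to $\|\bar w\|_2^2$. There are at most $H$ other paths. Each starts at the constant coordinate and has absolute weight at most one. $\square$

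### A5 Proof of Theorem 6

The construction alternates table lookup with the membership test of Bloom (1970). Write $[a]=\{1,\dots,a\}$, and put
$$U=2m,\qquad t=\Big\lfloor\frac{\log_2U}{4H}\Big\rfloor\ge16 .$$
The distribution is uniform on $U$ inputs, indexed by $i\in[U]$, and the label is always class 1. We specify input coordinates as they are needed. Neither they nor the architecture depend on the sample.

Take a prime $p\in(U,2U)$ and let $T=p(p-1)$. For each $g\le U$, consider the $T$ maps
$$j\mapsto((aj+b)\bmod p)\bmod gt,\qquad1\le a<p,\quad0\le b<p .$$
Any two distinct elements of $[U]$ collide under at most a fraction $1/(gt)$ of them (Carter and Wegman, 1979). Call this family $\Psi_g$, and identify its range with $[g]\times[t]$. Define
$$n_l=(2T)^{l-1},\qquad\rho_l=(16/t)^{l-1},\qquad E_l=2^{(t+4)(l-1)} .$$

**Claim.** For every $l\ge1$ and every map $\phi:[U]\to[U]\cup\{\perp\}$, there is an architecture of height $l$ with one top unit $v$, called a *module*, with the following property. For each $Y\subseteq[U]$, there are weights, nonnegative between hidden units, for which
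$$h_v(i)=\mathbf 1\{\phi(i)\in Y\},\qquad N_v\le n_l,\qquad n_lr_v^2\le\rho_l|Y|+E_l .$$

For $l=1$, give the module its own input block $e_{\phi(i)}$, with $e_\perp=0$, and use the weight vector $\mathbf 1_Y$.

*Tables.* Assume the claim at height $l$, and consider a map $\chi:[U]\to([g]\times[t])\cup\{\perp\}$ with $g\le U$. For each $A\subseteq[t]$, let $\phi_A(i)=a$ if $\chi(i)=(a,j)$ with $j\in A$, and let $\phi_A(i)=\perp$ otherwise. The *table* for $\chi$ consists of the $2^t$ modules for these maps.

Given $Y'\subseteq[g]\times[t]$, assign to module $A$ the set of rows $a$ with $\{j:(a,j)\in Y'\}=A$. These sets partition $[g]$. The module outputs therefore sum to $\mathbf 1\{\chi(i)\in Y'\}$, and at most one of them is nonzero on each input. Summing over the top units of the table gives
$$\sum_vN_v\le n_l,\qquad n_l\sum_vr_v^2\le\rho_lg+2^tE_l .\tag{8}$$

*The next height.* The new top unit receives the tables for $\psi\circ\phi$, for all $g\le U$ and $\psi\in\Psi_g$, where $\psi(\perp)=\perp$. It also reads a constant input coordinate of value $\sqrt{Tn_l}$.

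If $Y$ is empty, set all weights to zero. Otherwise take $g=\lceil2|Y|/t\rceil$. Set to zero all weights in, and out of, the tables with other values of $g$, so that they have no active paths. Configure the table for each $\psi\in\Psi_g$ with $Y'=\psi(Y)$, and let
$$h_v(i)=\Big(\frac2T\sum_{\psi\in\Psi_g}\mathbf 1\{\psi(\phi(i))\in\psi(Y)\}-1\Big)_+ .$$
If $\phi(i)\in Y$, this equals one. Otherwise at most a fraction $|Y|/(gt)\le1/2$ of the indicators are nonzero, and it equals zero.

By (8), $N_v\le2Tn_l=n_{l+1}$. The constant coordinate has weight $-(Tn_l)^{-1/2}$, so
$$n_{l+1}r_v^2\le8(\rho_lg+2^tE_l)+2\le\rho_{l+1}|Y|+10+2^{t+3}E_l\le\rho_{l+1}|Y|+E_{l+1}.$$
This proves the claim.

*The output.* Let $z_1$ be the sum of a table of height-$H$ modules for an injective map $\chi:[U]\to[g]\times[t]$, with $g=\lceil U/t\rceil$. Configure it to be the indicator of the sampled inputs. Let $z_2=1/2$, computed from a constant coordinate of value $\sqrt{n_H}$. Then $\mathcal R_S^{(1/2)}=0$, $\mathcal R^{01}\ge1/2$ and $N\le n_H$.

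Our choice of $t$ gives $2^tE_H\le2^{2tH}\le\sqrt U$ and $(16/t)^HU\ge2^{-tH}U\ge U^{3/4}$. Hence (8) yields
$$n_H\|\bar w\|_2^2\le\rho_H\frac{2U}{t}+2^tE_H+\frac14\le2U\Big(\frac{16}{t}\Big)^H\le4m\Big(\frac{128H}{\log_2m}\Big)^H,$$
where the last step uses $t\ge(\log_2m)/(8H)$.

Finally, each module has at most $UT2^t\le4U^4$ immediate submodules. The number of branches, and therefore $M$, is at most $U^{5H}$. $\square$
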